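# Multiple scan data association with Markov dynamics: sharp limits on convex weights and window length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Lau obtained a convex free energy for multiple scan data association by giving the Bethe correction of scan $s$ a weight $\gamma_s$, with $\sum_s\gamma_s\le1$, and by retaining the consistency constraints of past scans. This paper determines how much more weight can be used, and how few scans can be retained, when targets follow finite-state Markov chains. All results are worst case over sensors and data.

For transition kernels with log cross ratios at most $\Delta_s$, we find the exact set of weights for which the free energy is always a convex function of the single scan marginals. The largest total weight is $1+\sum_s e^{-\Delta_s/2}$. For finite $\Delta_s$ and weights strictly inside this set, we find the best constant bounding the influence of each scan on every other. For constant $\Delta$ and $\gamma$, this gives forgetting at an explicit rate $r$ that depends neither on the sensors nor on the number of targets $n$.

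In the same setting, a window of $L\ge2$ scans reproduces the batch beliefs with root mean square error $O(r^{2L})$ and worst-target error $O(\min\{1,\sqrt n\,r^{2L}\})$. A construction shows that, for large $n$, no rule for summarising discarded scans by independent priors improves either order.

## I. Introduction

A tracker that receives unlabelled measurements must weigh competing explanations of their origin. Each scan makes the targets dependent, and the dependencies accumulate over time. Three ways of approximating the resulting marginal distributions concern us:

1. Joint probabilistic data association (JPDA) [2] solves one scan at a time, and then treats the targets as independent. As in [1], we use the name for the version that keeps full marginals.
2. Belief propagation (BP) seeks a minimum of the Bethe free energy. This is convex for one scan [3], [4], but not for several.
3. The convex variational method of Williams and Lau [1] applies fractional weights [5] to the concave terms, and continues to enforce the consistency constraints of earlier scans.

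The third method pays for convexity in two ways. All scans share a total weight of one, whereas BP gives weight one to each. Past scans must also be stored and reprocessed, and [1] gives no bound on how many are needed. A moving target eventually loses memory of its own past, so one may hope to reduce both costs.

Heskes [6] and Watanabe and Fukumizu [7] used the strength of interactions to give sufficient conditions for a unique BP fixed point. We borrow from [7] the idea of testing convexity only on beliefs compatible with the interactions. These works do not determine the admissible fractional weights.

Cross ratios were related to contraction by Birkhoff [8], and are a standard tool for filter stability [9]. For the joint state of several targets, such mixing arguments give rates that worsen with the number of targets [10]. Caron *et al.* [11] proved stability of the Bernoulli and probability hypothesis density filters in particular parameter regimes.

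The closest work on windows is that of Singh *et al.* [12], who proposed a sliding window method for aggregate observations and evaluated it experimentally. The rule in our upper bound is the analogue of their potential update. Hamam and Romberg [13] proved exponentially small truncation error for streaming convex problems, at a rate governed by conditioning. The free energy studied here has no uniform condition number, since beliefs can approach zero.

### A. Contributions

We consider finite-state Markov targets, and take the worst case over sensors and measurements.

- Theorem 1 gives a necessary and sufficient condition on the weights for convexity in the single scan marginals. It reduces to the condition of [1] when nothing is assumed about the dynamics.
- Theorem 2 gives the best constant for the influence of one scan on another, for positive kernels and weights strictly inside the convex region. Two targets with two states each are the worst case.
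- Theorem 3 gives matching bounds on the error of a window of $L\ge2$ scans relative to the batch solution, when in addition the parameters are constant. For every target to be accurate, the window must grow logarithmically with $n$, however the independent priors at its start are chosen.

Section IV gives examples in which sequential reweighting, or a short window, destroys forgetting altogether.

## II. Background and Model

### A. Multiple scan data association

There are $n$ independent targets and $S$ scans. Target $i$ follows a Markov chain $x_1^i,\dots,x_S^i$ on a finite set, with positive prior $\pi^i$ and kernels $K_s^i$. The state includes the identity of the target, so a sensor may respond differently to different targets.

Scan $s$ contains measurements $z_s^1,\dots,z_s^{m_s}$. The variable $a_s^i$ is the index of the measurement produced by target $i$, or zero for a missed detection. The usual factors are

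$$
\psi_s^i(x,0)=1-P_s^{\rm d}(x),\qquad
\psi_s^i(x,j)=\frac{P_s^{\rm d}(x)\,p_s(z_s^j|x)}{\lambda_s^{\rm fa}(z_s^j)}.
$$

Write $y_s^i=(x_s^i,a_s^i)$ and $\psi^i=\pi^i\prod_sK_s^i\prod_s\psi_s^i$. A *problem* is a model together with measurements of positive likelihood.

Let $q^i$ be a distribution of $(y_1^i,\dots,y_S^i)$, and let $q_s^{i,j}=q^i(a_s^i=j)$. The free energy of [1], with the trajectory as the target state, is

$$
F=\sum_i\mathbb E\log\frac{q^i}{\psi^i}+\sum_s\Phi_s,\tag{1}
$$

$$
\Phi_s=\beta_s\sum_{j\ge1}q_s^{0,j}\log q_s^{0,j}-\gamma_s\sum_{i,j\ge1}(1-q_s^{i,j})\log(1-q_s^{i,j}).
$$

Here $\beta_s>0$ and $\gamma_s\ge0$. The consistency constraints are $q_s^{0,j}=1-\sum_{i\ge1} q_s^{i,j}\ge0$. The form in [1] takes the associations to be independent given the trajectory, which holds at every minimiser of (1).

Let $\mu=(\mu_s^i)$ collect the marginals of the $y_s^i$. Let $J(\mu)$ be the minimum of the first sum in (1) given these marginals. The *reduced free energy* is

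$$
\bar F(\mu)=J(\mu)+\sum_s\Phi_s(\mu_s).
$$

Minimising $\bar F$ gives the same beliefs as minimising $F$. We call them the *batch beliefs*.

### B. Target dynamics

**Assumption 1.** Numbers $\Delta_1,\dots,\Delta_{S-1}\in[0,\infty]$ are given. Whenever $\Delta_s<\infty$, each $K_s^i$ is positive and satisfies

$$
\frac{K_s^i(x,x')\,K_s^i(\tilde x,\tilde x')}{K_s^i(x,\tilde x')\,K_s^i(\tilde x,x')}\le e^{\Delta_s}\quad\text{for all }x,\tilde x,x',\tilde x'.
$$

The value $\Delta_s=\infty$ allows static targets and simultaneous sensors. Put $\rho_s=\tanh(\Delta_s/4)$, and define

$$
R_{st}=R_{ts}=\rho_s\cdots\rho_{t-1}\ \ (s<t),\qquad R_{ss}=1,
$$

$$
\Gamma=\operatorname{diag}(\gamma_s),\qquad \Lambda=\|\Gamma^{1/2}R\,\Gamma^{1/2}\|.
$$

When every $\rho_s<1$,

$$
u^TR^{-1}u=u_1^2+\sum_{s<S}\frac{(u_{s+1}-\rho_su_s)^2}{1-\rho_s^2}.\tag{2}
$$

### C. The tied pair

Several constructions use two targets with states $\pm1$, uniform priors, and kernels $(1+\rho_sxx')/2$. These kernels satisfy Assumption 1.

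A *tie* is a scan in which both targets are detected with probability one, and the values $\{+1,-1\}$ are observed. The first target reports its state, and the second reports the negative of its state. Consistency forces their beliefs to have the same mean $u_s$. All $q_s^{0,j}$ vanish, so $\beta_s$ plays no role.

If every scan is a tie, then $\bar F=2\Psi+\text{const}$, where

$$
\Psi(u)=I(u)-\sum_s\gamma_sD(u_s).\tag{3}
$$

Here $I(u)$ is the least Kullback–Leibler divergence from the prior chain among laws with means $u$, and

$$
D(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u).
$$

We call this problem the *tied pair*.

## III. Limits of Variational Multiple Scan Data Association

### A. Convexity of energy function

The unreduced function $F$ gains nothing from the dynamics. In the tied pair, beliefs supported on the two constant trajectories give $F=2(1-\sum_s\gamma_s)D(u)+\text{const}$. The reduced function admits more weight.

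**Theorem 1.** *The function $\bar F$ is convex for every problem satisfying Assumption 1 if and only if $\Lambda\le1$. If $\Lambda>1$, the tied pair has at least two global minimisers. Moreover,*

$$
\max_{\Lambda\le1}\ \sum_{s=1}^S\gamma_s=1+\sum_{s=1}^{S-1}e^{-\Delta_s/2}.
$$

*The maximum is attained by $\gamma_s^\circ=\frac12(e^{-\Delta_{s-1}/2}+e^{-\Delta_s/2})$, where $\Delta_0=\Delta_S=0$.*

The proof is in Appendix A. For constant $\Delta$, the largest constant weight that is admissible for all $S$ is therefore

$$
\gamma^*=e^{-\Delta/2}=\frac{1-\rho}{1+\rho},
$$

since $\|R\|$ increases to $1/\gamma^*$ with $S$. The condition of [1] permits only $1/S$.

### B. Influence between scans

For the rest of the paper, every $\Delta_s$ is finite and $\Lambda<1$.

**Lemma 1.** *Discard the values of $y_s^i$ that have zero mass under all feasible beliefs. The minimiser of (1) is unique, depends smoothly on the log factors, and has the form*

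$$
q^i\propto\psi^i\exp\sum_s\theta_s^i(y_s^i),\tag{4}
$$

*where $\theta_s^i$ depends only on $a_s^i$. Its restriction to an interval of scans solves the problem on that interval, once the forward and backward messages of the chains (4) are applied at the ends.*

When comparing two sets of beliefs, let $e_t=(e_t^1,\dots,e_t^n)$ be the total variation distances between their marginals at scan $t$. For functions $g=(g^1,\dots,g^n)$, put

$$
|g|^2=\sum_i(\max g^i-\min g^i)^2.
$$

**Theorem 2.** *Suppose that all $\Delta_s<\infty$ and $\Lambda<1$, and let $G=(R^{-1}-\Gamma)^{-1}$. If the factors $\psi_s^i$ of one scan are multiplied by $e^{g^i}$, the change in the batch beliefs satisfies*

$$
\|e_t\|_2\le\tfrac14G_{ts}\,|g|\qquad\text{for every }t.
$$

*For every $s$ and $t$, the tied pair shows that the constant cannot be reduced.*

By the *uniform case* we mean $\rho_s=\rho\in(0,1)$ and $\gamma_s=\gamma\in[0,\gamma^*)$. Define $r\in[\rho,1)$ by

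$$
r+r^{-1}=\rho+\rho^{-1}-\gamma(\rho^{-1}-\rho).
$$

**Corollary 1.** *In the uniform case,*

$$
G_{ts}\le\kappa\,r^{|t-s|},\qquad \kappa=\frac{\rho^{-1}-\rho}{r^{-1}-r}.\tag{5}
$$

*If two problems differ only in their priors and in the measurements of scans $1,\dots,s$, then for $t>s$,*

$$
\|e_t\|_2/\sqrt n\le\tfrac14\Delta\kappa\,r^{t-s-1}.
$$

These results are proved in Appendix B. At $\gamma=0$ we have $r=\rho$, which is Birkhoff's rate for a single target. As $\gamma$ increases to $\gamma^*$, $r$ increases to one.

### C. Retention of past scans

A *window tracker of length $L$* computes its beliefs at time $T>L$ by minimising the free energy of scans $T-L+1,\dots,T$. It uses independent, positive priors for the first of these scans. The priors may be any function of the model and of the measurements in scans $1,\dots,T-1$.

The *forward rule* chooses them recursively. Starting from the true priors $\pi_1$, it solves scans $k,\dots,k+L-1$ with priors $\pi_k$, and takes $\pi_{k+1}$ to be the forward messages leaving scan $k$. By Lemma 1, discarding scan $k$ in this way leaves the remaining beliefs unchanged. This is also the principle behind the modification of factors in [1].

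**Theorem 3.** *In the uniform case there are positive constants $c$, $C$ and $n_0$, depending only on $\rho$ and $\gamma$, such that the following hold for every $L\ge2$. Errors are measured against the batch beliefs for scans $1,\dots,T$.*

*(a) For every problem and every $T>L$, the forward rule satisfies*

$$
\|e_T\|_\infty\le\|e_T\|_2\le C\sqrt n\,r^{2L}.
$$

*(b) For every $n\ge n_0$ there is a model with two-state targets such that every window tracker of length $L$ has, for some measurements and $T=L+1$,*

$$
\|e_T\|_\infty\ge c\min\{1,\sqrt n\,r^{2L}\}.
$$

*The same statement holds with the conclusion $\|e_T\|_2\ge c\sqrt n\,r^{2L}$.*

The proof is in Appendix C. For $0<\varepsilon<c$ and $n\ge n_0$, the shortest window $L\ge2$ that guarantees error at most $\varepsilon$ for every target is thus

$$
L=\frac{\log(\sqrt n/\varepsilon)}{2\log(1/r)}+O(1).
$$

The exponent is $2L$ because a new measurement must influence a discarded constraint, and the response must travel back to the present. The factor $\sqrt n$ arises because the constraints of one scan can concentrate many small errors on a single target.

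### D. Uses and limitations of the results

Theorem 1 gives weights that can be computed from the dynamics alone. For a Gaussian random walk of variance $\sigma^2$ per coordinate, restricted to a finite set of diameter $\ell$, one may take $\Delta=\ell^2/\sigma^2$. The gain is substantial when process noise is comparable to the size of that set. When $\Delta$ is large, the theorem shows that the condition of [1] is close to the best possible under Assumption 1.

The lower bounds use specially chosen sensors and measurements, and typical data may be more favourable. Theorem 3 measures distance from the batch beliefs, not from the exact posterior. The convergence proof for the algorithm of [1] requires $\sum_s\gamma_s<1$, and we do not analyse solvers for the larger region.

## IV. Examples

### A. Sequential reweighting

The sequential method of [1] gives weight $\gamma<1$ to the newest scan and zero to earlier scans. When a weight is removed, the factors are modified to preserve the current solution.

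Apply this method to the tied pair with constant $\rho$, and with priors slightly favouring $+1$. Let $\tanh H_t$ be the mean at scan $t$ when that scan is newest. The predicted mean is $\rho\tanh H_{t-1}$. Since $D'=\operatorname{artanh}$, stationarity in (3) gives

$$
(1-\gamma)H_t=\operatorname{artanh}(\rho\tanh H_{t-1}).
$$

This map is increasing and bounded, with slope $\rho/(1-\gamma)$ at zero. If $\gamma>1-\rho$, every positive initial value therefore converges to a positive fixed point. The exact posterior mean tends to zero.

Thus sequential reweighting cannot raise the weight per scan above $(1+\rho)\gamma^*$ and still guarantee forgetting. The value $\gamma=0.55$, used in the static experiments of [1], fails on this example whenever $\rho>0.45$.

### B. Short windows

**Theorem 4.** *In the uniform case, let $1\le L\le 1/(100(1-\rho))$. There is a periodic problem with two four-state targets, and an event concerning the current state of a target, with the following properties at the ends of the periods. Its exact posterior probability and its batch belief tend to $1/2$. Its belief under the forward rule has lower limit at least $0.98$. For $L=1$ the same holds for JPDA with exact association probabilities.*

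*Proof.* The state is $(v,w)\in\{\pm1\}^2$, and the event is $w=1$. Both targets have the same model. Initially $v$ and $w$ are independent, with $\Pr(v=1)=4/5$ and $\mathbb Ew\in(0,1)$. A period consists of:

1. a scan in which both targets report $vw$, and $\{+1,-1\}$ is observed;
2. $L-1$ empty scans with zero probability of detection;
3. a scan in which both targets report $v$, and $-1$ is observed twice.

Repeated values can be made distinct by appending an uninformative continuous coordinate.

Put $\epsilon=2(1-\rho)/(2-\rho)$. At each transition within a period, the state is redrawn uniformly with probability $\epsilon$. Between periods, $w$ is redrawn uniformly with probability $\epsilon$, and $v$ is always redrawn from its initial law. All cross ratios are at most $((4-3\epsilon)/\epsilon)^2=e^\Delta$.

The first scan of a period is discarded before the last arrives. By symmetry between the targets and Lemma 1, it rescales each belief to give mass $1/2$ to each value of $vw$. Exact JPDA does the same. By symmetry between its two measurements, the last scan simply conditions on $v=-1$.

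Let $u>0$ be the mean of $w$ at the start of a period. After the first scan,

$$
q(v=-1,w=\pm1)=\frac{1\pm u}{2(5\mp3u)}.
$$

The next $L$ transitions redraw the state with probability $\delta\le L\epsilon\le1/50$. The mean of $w$ after the last scan is therefore

$$
u'=\frac{8u}{5+3u^2+\frac{\delta}{2(1-\delta)}(25-9u^2)}\ge\frac{784u}{515+285u^2}.
$$

The next period starts with mean $(1-\epsilon)u'\ge768u/(515+285u^2)$. This lower bound is increasing on $[0,1]$ and exceeds $u$ on $(0,0.94]$. Hence $\liminf u\ge0.94$ and $\liminf u'\ge0.96$.

Finally, changing the sign of $w$ alters only the prior. The batch beliefs forget the prior by Corollary 1. The exact filter forgets it because its positive transition kernel contracts Hilbert's projective metric [8]. Both probabilities therefore tend to $1/2$. ∎

### C. Memory of the exact posterior

Take $n\ge2$ binary targets with the dynamics of Section II-C and constant $\rho$. Suppose that scan 1 reveals all states to be $+1$. In later scans, target $i$ reports $i$ in state $-1$ and $i+1$ modulo $n$ in state $+1$, and all $n$ values are observed.

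The states must then agree in every scan, so the posterior mean at time $t$ is $\tanh(n\Delta/4)^{t-1}$. In the uniform case, Corollary 1 applied to this problem and its mirror image bounds the batch mean by $O(r^t)$, uniformly in $n$. The convex method can therefore lose, within a bounded number of scans, information that the posterior keeps for a time exponential in $n$.

## V. Conclusion

For finite-state Markov targets, a two-target problem determines exactly which fractional weights make the reduced free energy convex for all sensors and data. With positive kernels and weights inside this region, it also determines the greatest influence between scans. In the uniform case, a window independent of the number of targets approximates the batch beliefs on average. Accuracy for every target requires a logarithmically growing window, and no choice of independent priors avoids this.

## Appendix A: Proof of Convexity Region

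We use standard facts about finite exponential families [14, ch. 3]. The function $J$ is closed and convex on the polytope of achievable marginals, and hence continuous there [15, Theorem 10.2]. On the relative interior it is smooth. The laws attaining $J$ have the form (4), its gradient is $\theta$, and its Hessian is the inverse of the covariance.

Fix such a point. Let $\mathcal H_s$ be the space of tuples $f=(f^1,\dots,f^n)$, where $f^i$ is a zero-mean function of $y_s^i$, with $\|f\|^2=\sum_i\mathbb E(f^i)^2$. Define $P_s:\mathcal H_s\to\mathcal H_{s+1}$ by

$$
(P_sf)^i=\mathbb E[f^i\,|\,y_{s+1}^i].
$$

By the Markov property, the covariance operator $\mathcal R$ has blocks $\mathcal R_{ts}=P_{t-1}\cdots P_s$ for $t>s$, and identity blocks on the diagonal.

We represent a direction $\dot\mu$ by $f$, where $\dot\mu_s^i=\mu_s^if_s^i$. Every direction in the polytope has the form $f=\mathcal Rg$. The second derivative of $J$ in that direction is $\langle g,\mathcal Rg\rangle$.

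**Lemma 2.** *We have $\|P_s\|\le\rho_s$. If $\Delta_s<\infty$, then also $|P_sf|\le2e^{\Delta_s/2}\|f\|$.*

*Proof.* Conditional expectation has norm at most one, so assume $\Delta_s<\infty$. For one target, the law of $(y_s,y_{s+1})$ is proportional to $\alpha(y_s)K_s(x_s,x_{s+1})\omega(y_{s+1})$ for some $\alpha$ and $\omega$. The conditional odds of any event in $y_s$ therefore vary with $y_{s+1}$ by a factor of at most $e^{\Delta_s}$.

Two probabilities with such odds differ by at most $\tanh(\Delta_s/4)$. Thus $P_s$ contracts the range of a function by $\rho_s$, and by symmetry so does $P_s^*$. Every eigenvalue of $P_s^*P_s$ on zero-mean functions is consequently at most $\rho_s^2$.

The bound on odds also gives $q(y_s|y_{s+1})\le e^{\Delta_s}\mu_s(y_s)$. Hence $((P_sf)^i)^2\le e^{\Delta_s}\mathbb E(f^i)^2$ pointwise, which proves the second claim. ∎

The next lemma is a differential form of Vontobel's concavity result [4].

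**Lemma 3.** *The second derivative of the $\gamma_s$ term of $\Phi_s$ in direction $f_s$ is at least $-\gamma_s\|f_s\|^2$.*

*Proof.* Terms with $q_s^{i,j}$ identically one are constant. For the others, $\dot q_s^{i,j}$ is the covariance of $f_s^i$ with the indicator of $a_s^i=j$. By the Cauchy–Schwarz inequality,

$$
\sum_j\frac{(\dot q_s^{i,j})^2}{1-q_s^{i,j}}\le\sum_jq_s^{i,j}\,\mathbb E(f_s^i)^2\le\mathbb E(f_s^i)^2.
$$

Sum over $i$ and multiply by $-\gamma_s$. ∎

*Proof of Theorem 1.* Lemma 2 gives $\|\mathcal R_{ts}\|\le R_{ts}$, so $\|\Gamma^{1/2}\mathcal R\Gamma^{1/2}\|\le\Lambda$. Equivalently, $\mathcal R\Gamma\mathcal R\preceq\Lambda\mathcal R$. By Lemma 3, the sum of $J$ and the $\gamma_s$ terms has second derivative at least

$$
\langle g,(\mathcal R-\mathcal R\Gamma\mathcal R)g\rangle\ge(1-\Lambda)\langle g,\mathcal Rg\rangle.\tag{6}
$$

If $\Lambda\le1$, this sum is convex on the relative interior, and by continuity on the whole polytope. The $\beta_s$ terms are convex and the constraints are linear, so $\bar F$ is convex.

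For the tied pair, the second derivative of $\Psi$ at zero in direction $Rg$ is $g^T(R-R\Gamma R)g$. If $\Lambda>1$, this is negative for some $g$. Then $\Psi$ is not convex, and zero is not a minimiser. Since $\Psi$ is even, it has two distinct minimisers $\pm u$.

For the last claim, take row sums in (2). With $\rho_0=\rho_S=0$,

$$
(R^{-1}\mathbf 1)_s=\frac1{1+\rho_{s-1}}-\frac{\rho_s}{1+\rho_s}=\gamma_s^\circ.
$$

Thus $R\gamma^\circ=\mathbf 1$, and by continuity this also holds when some $\rho_s=1$. The matrix $R\operatorname{diag}(\gamma^\circ)$ is stochastic, so $\gamma^\circ$ has $\Lambda=1$. For any admissible $\Gamma$, evaluating $R\Gamma R\preceq R$ at the vector $\gamma^\circ$ gives $\sum_s\gamma_s\le\sum_s\gamma_s^\circ$. ∎

## Appendix B: Proof of Influence Bound

*Proof of Lemma 1.* Since the kernels are positive, the feasible marginals form a product of polytopes, one for each scan. On its relative interior every remaining entry of $\mu$ is positive. Each $q_s^{0,j}$ and each $1-q_s^{i,j}$ is either positive there or identically zero. Thus $\bar F$ is smooth on the relative interior.

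Choose $\delta>0$ so that the weights $\gamma_s+\delta$ still have $\Lambda<1$. The Hessian of $\sum\mu\log\mu$ is $\sum_s\|f_s\|^2$. The argument for (6) therefore shows that $\bar F$ is the sum of a finite convex function and

$$
\delta\sum\mu\log\mu+\sum_{s,j}\beta_sq_s^{0,j}\log q_s^{0,j}.
$$

This expression has slope $-\infty$ on entering the relative interior from any boundary point. The minimiser is consequently interior. By (6) its Hessian is positive definite, which gives uniqueness and, by the implicit function theorem, smooth dependence.

The minimiser is characterised by one stationarity condition for each scan: $\theta_s+\nabla\Phi_s$ vanishes on the feasible directions of that scan. Directions that preserve the association marginals show that $\theta_s^i$ depends only on $a_s^i$. The stationarity conditions are unchanged when scans outside an interval are summed into messages, which proves the last claim. ∎

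Let $V_s\subseteq\mathcal H_s$ be the space of feasible directions. Let $B_s$ be the Hessian of $\Phi_s$ on $V_s$, extended by zero, so that $B_s\succeq-\gamma_sI$. Write $B=\operatorname{diag}(B_s)$. Let $\mathcal G$ be the inverse of the compression of $\mathcal R^{-1}+B$ to $\bigoplus_sV_s$, also extended by zero. Differentiating the stationarity conditions shows that a change of the log factors at centred rate $g$ moves the solution in direction $f=\mathcal Gg$.

**Lemma 4.** *For all $s$ and $t$, $\|\mathcal G_{ts}\|\le G_{ts}$.*

*Proof.* Add to each $B_s$ a multiple of the projection on $V_s^\perp$, and let the multiple tend to infinity. The inverse of the whole operator then converges to $\mathcal G$. It therefore suffices to treat $\mathcal G=(\mathcal R^{-1}+B)^{-1}$ with arbitrary $B_s\succeq-\gamma_sI$.

*Diagonal blocks.* We have

$$
\mathcal G\preceq(\mathcal R^{-1}-\Gamma)^{-1}=\sum_{k\ge0}\mathcal R(\Gamma\mathcal R)^k.
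$$

Comparing this term by term with the series for $G$, as in walk-sum analysis [16], gives

$$
\mathcal G_{ss}\preceq G_{ss}I.\tag{7}
$$

*Adjacent scans.* The operator $\mathcal R$ is the covariance of a Gaussian Markov chain $U_1,\dots,U_S$. Reweighting its law by $\exp(-\frac12\sum_s\langle U_s,B_sU_s\rangle)$ gives a Gaussian Markov chain with covariance $\mathcal G$. The *scalar chain* is the case $P_s=\rho_s$, $B_s=-\gamma_s$, and has covariance $G$.

Write $P=P_s$. The precision of $(U_s,U_{s+1})$ under the reweighted law is

$$
\begin{pmatrix}X&-Z^*\\-Z&Y\end{pmatrix},\qquad
\begin{aligned}
X&=(I-P^*P)^{-1}+M,\\
Y&=(I-PP^*)^{-1}+M',\\
Z&=P(I-P^*P)^{-1}.
\end{aligned}
$$

Here $I+M$ is the precision of $U_s$ when only $B_1,\dots,B_s$ are applied. Likewise $I+M'$ is the precision of $U_{s+1}$ when only $B_{s+1},\dots,B_S$ are applied. Let $1-a$ and $1-b$ be these precisions in the scalar chain, so that $a,b\in[0,1)$. Applying (7) to the two partial reweightings gives $M\succeq-aI$ and $M'\succeq-bI$.

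The largest canonical correlation of $U_s$ and $U_{s+1}$ is $\|Y^{-1/2}ZX^{-1/2}\|$. It cannot decrease when $X$ and $Y$ decrease while remaining positive definite. Replace $M$ and $M'$ by their lower bounds, and use the singular value decomposition of $P$. The squared correlation is then at most

$$
\max_{0\le z\le\rho_s^2}\varphi(z),\qquad \varphi(z)=\frac z{(1-a+az)(1-b+bz)}.
$$

The value $\varphi(\rho_s^2)$ is the squared correlation in the scalar chain, and so is less than one. This inequality rearranges to $(1-a)(1-b)>ab\rho_s^2$. Since $\varphi'(z)$ has the sign of $(1-a)(1-b)-abz^2$, the maximum is at $z=\rho_s^2$. Each adjacent canonical correlation is thus at most its scalar counterpart.

*General blocks.* In a Gaussian Markov chain, $\mathcal G_{tt}^{-1/2}\mathcal G_{ts}\mathcal G_{ss}^{-1/2}$ is the product of the corresponding operators for adjacent scans. Its norm is therefore at most $G_{ts}/\sqrt{G_{tt}G_{ss}}$. Combining this with (7) proves the lemma. ∎

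*Proof of Theorem 2.* Multiply the factors by $e^{\tau g^i}$ for $0\le\tau\le1$. At each $\tau$, the centred version of $g$ has norm at most $|g|/2$. Lemma 4 gives

$$
\|f_t\|\le\tfrac12G_{ts}|g|.\tag{8}
$$

Also $e_t^i\le\frac12\int_0^1(\mathbb E(f_t^i)^2)^{1/2}\,d\tau$. The bound follows from Minkowski's inequality.

For the tied pair, take $g^i=hx_s^i$ with $h\downarrow0$. The Hessian of $\Psi$ at zero is $G^{-1}$, so $u_t=hG_{ts}+o(h)$. Since $\|e_t\|_2=|u_t|/\sqrt2$ and $|g|=2\sqrt2\,h$, the ratio tends to $G_{ts}/4$. ∎

*Proof of Corollary 1.* The series $G=\sum_k\gamma^kR^{k+1}$ has non-negative terms, so its entries increase when the interval of scans is extended to all integers. There, $R^{-1}-\gamma I$ is $\rho/(1-\rho^2)$ times the tridiagonal matrix with entries $(-1,\ r+r^{-1},\ -1)$. Its inverse has entries $\kappa r^{|t-s|}$, which proves (5).

By Lemma 1, the two solutions restricted to scans after $s$ solve problems that differ only in their forward messages. By Assumption 1, the log ratio $g$ of these messages has $|g|\le\Delta\sqrt n$. Apply Theorem 2 at scan $s+1$. ∎

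## Appendix C: Proof of Window Bounds

In this appendix, $c$ and $C$ denote positive constants that depend only on $\rho$ and $\gamma$. They may change from line to line.

### A. Upper bound

*Proof of Theorem 3(a).* Let $\mu^{(k)}$ be the beliefs at scan $T$ obtained by solving scans $k,\dots,T$ with the priors $\pi_k$ of the forward rule. Then $\mu^{(1)}$ is the batch result and $\mu^{(T-L+1)}$ is the window result.

Fix $k\le T-L$, and let $\tilde\pi_{k+1}$ be the forward messages leaving scan $k$ in the problem defining $\mu^{(k)}$. By Lemma 1, $\mu^{(k)}$ and $\mu^{(k+1)}$ both come from the problem on scans $k+1,\dots,T$, with priors $\tilde\pi_{k+1}$ and $\pi_{k+1}$ respectively.

Both sets of priors are produced by problems on scans $k,\dots,k+L-1$ with priors $\pi_k$. These two problems differ only by backward messages $e^{g}$ at the last scan, with $|g|\le\Delta\sqrt n$. Interpolate between them as in the proof of Theorem 2. By (5) and (8),

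$$
\|f_k\|+\|f_{k+1}\|\le C\sqrt n\,r^L.
$$

For each target, the law of $(y_k,y_{k+1})$ has the form $\alpha K_k\omega$. Let $v\in\mathcal H_k$ and $w\in\mathcal H_{k+1}$ be the centred derivatives of $\log\alpha$ and $\log\omega$. Then

$$
f_k=v+P_k^*w,\qquad f_{k+1}=P_kv+w.
$$

Hence $v=(I-P_k^*P_k)^{-1}(f_k-P_k^*f_{k+1})$, and $\|v\|\le C\sqrt n\,r^L$.

Up to additive constants, the derivative of the log forward messages is $P_kv$. Lemma 2 and integration give

$$
|\log\tilde\pi_{k+1}-\log\pi_{k+1}|\le C\sqrt n\,r^L
$$

on the states that are feasible at scan $k+1$. By Theorem 2 and (5), the vector of distances between $\mu^{(k)}$ and $\mu^{(k+1)}$ has Euclidean norm at most $C\sqrt n\,r^Lr^{T-k-1}$. Summing over $k\le T-L$ proves the claim. ∎

### B. Effect of one discarded scan

Let $T=L+1$. We use pairs of binary targets with the dynamics of Section II-C. Scans $2,\dots,T-1$ are ties. In scan 1 both targets report their own state, and $\{+1,-1\}$ is observed, so their means are opposite. Different pairs use different measurement values in these scans. Scan $T$ will treat the two targets of a pair identically.

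In the batch problem, uniqueness and symmetry give both targets the same means. In particular, $u_1=0$.

A window tracker omits scan 1, and uses priors proportional to $e^{h^ix}$ at scan 2. Since scan 2 is a tie, only the average $h$ of the two values $h^i$ matters. Both targets again have the same means.

Let $\Psi$ be as in (3), with $\gamma_1=\gamma_T=0$ and all other weights equal to $\gamma$. The $\gamma$ term of scan $T$ is added in the next subsection. Define the marginal cost of the final mean in the two problems by

$$
\phi_{\rm B}(u)=\frac{d}{du}\min_{u_1=0,\ u_T=u}\Psi,\qquad
\phi_h(u)=\frac{d}{du}\min_{u_T=u}(\Psi-hu_2).
$$

These minima are interior and smooth, by the argument of Lemma 1. By symmetry, $\phi_{\rm B}(0)=\phi_0(0)=0$.

**Lemma 5.** *There is an integer $N\ge3$, depending only on $\rho$ and $\gamma$, such that:*

1. *$\phi_h\le\phi_0$ for $h\ge0$;*
2. *$\phi_0'(u)\le C$ for $|u|\le1/2$;*
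3. *$\phi_{\rm B}(1/N)-\phi_0(1/N)\ge c\,r^{2L}$.*

*Proof.* Let $A$ be the Hessian of $\Psi$. The Hessian of $I$ is the inverse covariance of a binary Markov chain. It is given by (2), with the actual adjacent correlations in place of the $\rho_s$, and with row and column $s$ divided by $\sqrt{1-u_s^2}$. Each correlation lies in $(0,\rho]$. It is a smooth, even function of $(u_s,u_{s+1})$, since a two by two table is determined by its marginals and its cross ratio.

Since $D''(u)=1/(1-u^2)$, the matrix $A$ is tridiagonal with negative adjacent entries, and

$$
A\succeq(\gamma^*-\gamma)I,\qquad A_{ss}\le C/(1-u_s^2).\tag{9}
$$

A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse. The optimal $u_2$ is therefore non-decreasing in $u_T$. Since $\partial_h\phi_h=-\partial u_2/\partial u_T$, claim 1 follows. Claim 2 follows from $\phi_0'\le A_{TT}$ and (9).

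For claim 3, let $W(v,u)$ be the minimum of $\Psi$ given $u_1=v$ and $u_T=u$. Let $A^\circ$ be the submatrix of $A$ on scans $2,\dots,T-1$. The Schur complement formula gives

$$
-W_{vu}=\frac{\prod_{s=1}^{L}|A_{s,s+1}|}{\det A^\circ}>0.\tag{10}
$$

At the origin, $A^\circ$ is $\rho/(1-\rho^2)$ times the tridiagonal matrix with entries $(-1,\ r+r^{-1},\ -1)$. There, (10) equals

$$
\frac\rho{1-\rho^2}\cdot\frac{r^{-1}-r}{r^{-L}-r^L}\ge c\,r^L.
$$

We extend this bound to a neighbourhood whose size does not depend on $L$. For $|v|,|u|\le1/N$, the minimising vector satisfies, by (9),

$$
\tfrac12(\gamma^*-\gamma)\sum_su_s^2\le\Psi(v,0,\dots,0,u)\le C/N^2.
$$

Choose $N\ge3$ so that $\sum_su_s^2\le1/4$. Each entry of $A$ is a smooth, even function of at most three neighbouring coordinates. The absolute changes in all entries from their values at the origin therefore sum to at most $C\sum_su_s^2\le C$. The same holds for the changes in $\log|A_{s,s+1}|$.

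Concavity of the log determinant, together with (9), gives

$$
\log\frac{\det A^\circ}{\det A^\circ(0)}\le\operatorname{tr}\big[A^\circ(0)^{-1}(A^\circ-A^\circ(0))\big]\le C.
$$

Thus $-W_{vu}\ge c\,r^L$ for all $|v|,|u|\le1/N$.

Since $W_v(0,0)=0$, it follows that $W_v(0,1/N)\le-c\,r^L$. Also $W_{vv}\le C$ for $|v|\le1/2$. The minimiser $v^*$ of $W(\cdot,1/N)$ therefore satisfies $v^*\ge c\,r^L$. Finally, using the positivity in (10),

$$
\phi_{\rm B}(1/N)-\phi_0(1/N)=\int_0^{v^*}-W_{vu}(v,1/N)\,dv\ge c\,r^{2L}.\qquad∎
$$

### C. Concentration of the error

*Proof of Theorem 3(b).* Fix an integer $d\ge1$. Arrange the pairs in groups $0,\dots,d$ around a ring. Group 0 contains one pair, and every other group contains $dN$ pairs. This uses $2+2d^2N$ targets.

*The final scan.* All these targets are detected in scan $T$. A target in group $k$ reports $k$ in state $-1$, and $k+1$ modulo $d+1$ in state $+1$. The observed values are those that would result if one target of group 0, and $d(N+1)$ targets of every other group, were in state $+1$.

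The likelihoods of the targets in group 0 are also multiplied by $e^{bx}$, for a number $b$ fixed below. This is realised by letting them report, with a state-dependent probability, a further value that is not observed.

The tracker chooses its priors before seeing scan $T$. For each pair with $h<0$, reverse the roles of the two states in that scan. The earlier scans are invariant under this reversal, so after relabelling we may assume that $h\ge0$ for every pair.

One fixed sensor realises all these orientations. Each measurement carries an independent uniform tag that specifies an orientation of all pairs, and we choose data in which all tags agree. The data have positive likelihood, since the kernels are positive.

*Stationarity.* Consistency requires the expected number of $+1$ states in each group to exceed its nominal value by the same amount $\xi$. The average final mean in group $k$ is therefore

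$$
\bar u_0(\xi)=\xi,\qquad \bar u_k(\xi)=\frac1N+\frac\xi{dN}\quad(k\ge1).
$$

By uniqueness, beliefs are shared equally among measurements of the same value. The $\gamma$ term of scan $T$ then contributes a smooth concave function $\chi_k(u)$ for each target of group $k$. By Lemma 3, $\chi_k+\gamma D$ is convex. Since $\Psi-\gamma D(u_T)$ is strictly convex, the functions $\phi_h+\chi_k'$ and $\phi_{\rm B}+\chi_k'$ are strictly increasing.

At the solution, the marginal cost $\phi+\chi_k'$ takes a common value $\nu_k$ on all pairs of group $k$, and $\sum_k\nu_k=b$. Define

$$
E_{\rm B}(\xi)=\sum_{k=0}^d(\phi_{\rm B}+\chi_k')(\bar u_k(\xi)),
$$

and define $E_0$ in the same way with $\phi_0$. Choose $b=E_{\rm B}(0)$. The batch solution then has $\xi=0$.

*The window solution.* Every group contains a pair whose final mean is at most $\bar u_k(\xi)$. By monotonicity and the first claim of Lemma 5,

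$$
b=\sum_k\nu_k\le E_0(\xi).
$$

The third claim gives $E_0(0)\le b-c\,d\,r^{2L}$. The second claim and the concavity of $\chi_k$ give

$$
E_0'\le C+d\cdot\frac C{dN}\le 2C\quad\text{on }[0,1/2].
$$

Since $E_0$ is increasing, we conclude that $\xi\ge c\min\{1,d\,r^{2L}\}$. Each target of group 0 has error at least $\xi/2$.

Put $n_0=2+2N$. For the first bound, take the largest $d$ with $2+2d^2N\le n$, and let the remaining targets be undetectable. Then $d\ge c\sqrt n$. For the second bound, take $\lfloor n/n_0\rfloor$ disjoint copies of the construction with $d=1$. ∎
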